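# $K$-Receiver Wiretap Channel: The Price of a Fixed Encoding Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian multiple-input multiple-output (MIMO) wiretap channel with $K$ receivers, a weighted sum of secrecy rates is maximized by dirty-paper coding in descending order of weight. The order therefore changes with the weights. We ask how much of the secrecy capacity region remains if the order is chosen once, from the channel alone. Under a total power constraint with $n_t$ transmit antennas, we prove that one explicit order, with time sharing, achieves the whole region within a factor $1+\ln\min\{K,n_t\}$. This is asymptotically sharp, including the leading constant: on some high-gain channels with multi-antenna receivers, every order loses a factor $(1-o(1))\ln\min\{K,n_t\}$. Keeping a list of orders helps little when the number of transmit antennas is unrestricted. For all list sizes from order $K\ln K$ up to $\exp(K^\theta)$, with fixed $\theta<1$, the worst-case loss of the best list is $\Theta(\ln K/\ln\ln K)$. For any constant loss greater than one, $2^{\Theta(K)}$ orders are sufficient and, in the worst case, necessary. For two receivers, the worst-case loss of the better order is exactly $5/4$.

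## I. Introduction

In the *$K$-receiver wiretap channel*, a transmitter serves $K$ legitimate receivers with independent messages, all of which must stay hidden from one external eavesdropper. For the Gaussian MIMO model, Ekrem and Ulukus [1] proved that dirty-paper coding (DPC) with stochastic encoding is optimal. Each of the $K!$ encoding orders gives an achievable region, and the secrecy capacity region is the convex hull of their union.

Qi, Vaezi, and Poor [2] showed that a weighted sum-rate (WSR) is maximized by encoding the receivers in descending order of weight. The same rule holds for the broadcast channel (BC) without secrecy [3], and it underlies recent work on duality with the multiple access channel (MAC) [4]. The rule selects one order for each weight vector, so it still runs through all $K!$ orders as the weights vary. A scheduler that adapts its weights must keep reordering its encoder. The numerical comparison of orders in [2] thus suggests a question: *how much is lost if the order is never changed?*

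Earlier results concern individual operating points. The sum-rate does not depend on the order, with or without secrecy [5], [6], [2]. Michel and Wunder [7] optimized the order for prescribed rates without secrecy. Jindal and Goldsmith [8] proved that time division achieves the BC sum capacity within a factor $\min\{K,n_t\}$. For the whole region, the only general guarantee for a fixed order that we know is the factor $K$ of time division.

In this paper, we determine the worst-case loss. The main contributions are as follows:

- Encoding in ascending order of single-receiver secrecy capacity loses a factor of at most $1+\log K$. Encoding in ascending order of beamforming secrecy rate loses at most $1+\log n_t$. Both bounds hold for all channel matrices and powers (Theorem 1).
- We construct channels with multi-antenna receivers on which every order loses $(1-o(1))\log\min\{K,n_t\}$ (Theorem 2).
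- With the number of transmit antennas unrestricted, we find the worst-case loss up to a constant factor for a wide range of list sizes. We also show that a bounded loss can require exponentially many orders (Theorem 3).
- For $K=2$, we obtain the exact constant $5/4$ (Theorem 4).

The upper bounds rest on an explicit transformation that exchanges two adjacent receivers. The lower bounds are worst-case constructions with very large channel gains, and they hold even without an eavesdropper.

Section II gives the model and Section III the exchange transformation. Sections IV and V treat one order, Section VI treats lists, and Section VII treats two receivers. Section VIII concludes the paper.

*Notation:* $|\mathbf A|$, $\mathrm{tr}(\mathbf A)$, and $\mathbf A^\dagger$ are the determinant, trace, and conjugate transpose, and $\preceq$ is the semidefinite order. Vector inequalities are entrywise, and $[x]^+=\max\{x,0\}$. Logarithms are natural.

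## II. System Model

### A. $K$-Receiver Wiretap Channel

Receiver $k$ observes $\mathbf H_k\mathbf x$ and the eavesdropper observes $\mathbf G\mathbf x$, each in white complex Gaussian noise of unit variance. Here $\mathbf x\in\mathbb C^{n_t}$, and all matrices are known. By scaling the matrices, we take the total power to be $1$. Define

$$g_k(\mathbf S)=\log|\mathbf I+\mathbf H_k\mathbf S\mathbf H_k^\dagger|-\log|\mathbf I+\mathbf G\mathbf S\mathbf G^\dagger|.$$

An order $\pi$ encodes receiver $\pi_1$ first. Covariance matrices $\mathbf Q_k\succeq\mathbf 0$ with $\sum_k\mathrm{tr}(\mathbf Q_k)\le1$ give the rates

$$R_{\pi_j}=g_{\pi_j}(\mathbf S_j)-g_{\pi_j}(\mathbf S_{j+1}),\qquad \mathbf S_j=\sum_{i\ge j}\mathbf Q_{\pi_i}.\tag{1}$$

Let $\mathcal R_\pi$ be the convex hull of the vectors $r$ with $0\le r\le R$ for some tuple $R$ of the form (1). The secrecy capacity region is $\mathcal C=\mathrm{conv}\bigcup_\pi\mathcal R_\pi$ [1, Theorem 4], [2, Section II].

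### B. Loss of an Order

The *loss* $\ell(\Pi)$ of a list $\Pi$ of orders is the least $\ell\ge1$ such that

$$\mathcal C\subseteq\ell\cdot\mathrm{conv}\bigcup_{\pi\in\Pi}\mathcal R_\pi .$$

For one order we write $\ell(\pi)$. Only the order is fixed. The covariance matrices and time sharing may depend on the target rates. For weights $w\ge0$, let

$$\varphi_\pi(w)=\max_{\mathbf Q_1,\dots,\mathbf Q_K}\sum_kw_kR_k,\qquad \varphi(w)=\max_\pi\varphi_\pi(w).$$

We call $w$ *descending* along $\pi$ if its positive entries are nonincreasing along $\pi$. *Ascending* is defined in the same way.

### C. One-Receiver Quantities

The secrecy capacity of receiver $k$ alone is $C_k=\max\{g_k(\mathbf Q):\mathbf Q\succeq\mathbf 0,\ \mathrm{tr}(\mathbf Q)\le1\}$. We also put

$$\mathbf B=\mathbf I+\mathbf G^\dagger\mathbf G,\qquad \mathbf F_k=\mathbf B^{-1/2}(\mathbf I+\mathbf H_k^\dagger\mathbf H_k)\mathbf B^{-1/2}-\mathbf I,\qquad a_k=[\lambda_{\max}(\mathbf F_k)]^+.$$

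Then $\log(1+a_k)$ is the largest secrecy rate that receiver $k$ can obtain with one beam (cf. [9]).

## III. Exchanging Two Receivers

**Lemma 1.** *Suppose that receiver $j$ is encoded immediately before receiver $i$. The two can be exchanged, and $\mathbf Q_i+\mathbf Q_j$ redistributed between them, so that neither $R_i$ nor $R_i+R_j$ decreases. All other rates are unchanged.*

*Proof.* We use the following identity. If $\mathbf 0\preceq\mathbf T\prec\mathbf I$ and $\mathbf X=\mathbf T(\mathbf I-\mathbf T)^{-1}$, then $\mathbf T=\mathbf X(\mathbf I+\mathbf X)^{-1}$, so

$$|\mathbf I+(\mathbf A-\mathbf I)\mathbf T|=\frac{|\mathbf I+\mathbf A\mathbf X|}{|\mathbf I+\mathbf X|}.\tag{2}$$

Let $\mathbf S$ be the sum of the covariances encoded after $i$, and let $\mathbf D=\mathbf Q_i+\mathbf Q_j$. Write $\mathbf Q_i=\mathbf D^{1/2}\mathbf T\mathbf D^{1/2}$ with $\mathbf 0\preceq\mathbf T\preceq\mathbf I$. Put $\mathbf H_0=\mathbf G$, and for $k\in\{0,i,j\}$ define

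$$\mathbf A_k=\mathbf I+\mathbf D^{1/2}\mathbf H_k^\dagger(\mathbf I+\mathbf H_k\mathbf S\mathbf H_k^\dagger)^{-1}\mathbf H_k\mathbf D^{1/2},\qquad f_k(\mathbf T)=\log|\mathbf I+(\mathbf A_k-\mathbf I)\mathbf T|.$$

Then $R_i=(f_i-f_0)(\mathbf T)$ and $R_j=(f_j-f_0)(\mathbf I)-(f_j-f_0)(\mathbf T)$. After the exchange, give receiver $j$ the covariance $\mathbf D^{1/2}\mathbf T'\mathbf D^{1/2}$ and receiver $i$ the rest of $\mathbf D$. With $\Delta_k=f_k(\mathbf T)+f_k(\mathbf T')-f_k(\mathbf I)$, the new rates satisfy

$$R_i'-R_i=\Delta_0-\Delta_i,\qquad R_i'+R_j'-R_i-R_j=\Delta_j-\Delta_i.$$

It suffices to find $\mathbf 0\preceq\mathbf T'\preceq\mathbf I$ with $\Delta_k\ge\Delta_i$ for all $k$. By continuity and compactness, we may assume $\mathbf 0\prec\mathbf T\prec\mathbf I$. With $\mathbf X$ as in (2), choose

$$\mathbf X'=\mathbf A_i^{-1}\mathbf X^{-1}\mathbf A_i^{-1},\qquad \mathbf T'=\mathbf X'(\mathbf I+\mathbf X')^{-1}.$$

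Put $\mathbf Y=\mathbf A_i^{1/2}\mathbf X\mathbf A_i^{1/2}$ and $\mathbf E_k=\mathbf A_i^{-1/2}\mathbf A_k\mathbf A_i^{-1/2}$. Since $\mathbf A_i^{1/2}\mathbf X'\mathbf A_i^{1/2}=\mathbf Y^{-1}$, identity (2) gives

$$\Delta_k=\log|\mathbf I+\mathbf E_k\mathbf Y|+\log|\mathbf I+\mathbf E_k^{-1}\mathbf Y|+c,$$

where $c$ does not depend on $k$. The matrix

$$\begin{bmatrix}\mathbf I&\mathbf I\\ \mathbf I&\mathbf I\end{bmatrix}+\begin{bmatrix}\mathbf Y^{1/2}\mathbf E_k\mathbf Y^{1/2}&\mathbf Y\\ \mathbf Y&\mathbf Y^{1/2}\mathbf E_k^{-1}\mathbf Y^{1/2}\end{bmatrix}$$

is a sum of two Gram matrices. Its Schur complement is therefore positive semidefinite, which yields $|\mathbf I+\mathbf E_k\mathbf Y|\,|\mathbf I+\mathbf E_k^{-1}\mathbf Y|\ge|\mathbf I+\mathbf Y|^2$. As $\mathbf E_i=\mathbf I$, this says $\Delta_k\ge\Delta_i$. ∎

**Corollary 1.**

*(a) Any set of receivers can be switched off, that is, given zero covariance, without changing the order or lowering the rates of the others.*

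*(b) On $w\ge0$, the functions $\varphi_\pi$ and $\varphi$ are the support functions of $\mathcal R_\pi$ and $\mathcal C$. In particular, they are monotone and sublinear, and $\ell(\Pi)$ is the least $\ell\ge1$ with*

$$\varphi(w)\le\ell\max_{\pi\in\Pi}\varphi_\pi(w)\quad\text{for all }w\ge0.\tag{3}$$

*(c) If $w$ is descending along $\pi$, then $\varphi_\pi(w)=\varphi(w)$.*

*Proof.* (a) Hand the covariance of one unwanted receiver to a fictitious receiver with channel $\mathbf G$, whose rate is always zero. Move it to the first position by Lemma 1. No receiver that it passes loses rate. Its covariance now enters no other rate and can be deleted. Repeat for the other unwanted receivers.

(b) By (a), all receivers with negative rates can be switched off. The maxima are thus attained at nonnegative tuples. The regions are compact, convex, and closed downward in the nonnegative orthant, so (3) follows by separation.

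(c) Start from a maximizer for $\varphi(w)$ and switch off the receivers of weight zero. Sort the others into the order $\pi$ by adjacent exchanges. Each exchange moves some $i$ ahead of some $j$ with $w_i\ge w_j$, so it does not decrease $(w_i-w_j)R_i+w_j(R_i+R_j)$. ∎

Part (c) is the ordering rule of [2, Theorem 1], obtained here by a different argument. Part (a) shows that $R_k\le C_k$ in every tuple (1).

## IV. One Order for All Weights

**Theorem 1.** *The following hold for every channel.*

*(a) If $C_{\pi_1}\le\dots\le C_{\pi_K}$, then $\ell(\pi)\le1+\log K$.*

*(b) If $a_{\pi_1}\le\dots\le a_{\pi_K}$, then $\ell(\pi)\le1+\log n_t$.*

We raise the weights until they are descending along $\pi$. This may inflate the WSR by a large factor, but only the logarithm of that factor is lost.

**Lemma 2.** *Let $v\ge w\ge0$, where $v$ is descending along $\pi$. If $\varphi(v)\le\kappa\,\varphi_\pi(w)$ with $\kappa\ge1$, then $\varphi(w)\le(1+\log\kappa)\,\varphi_\pi(w)$.*

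*Proof.* For $0<t\le1$, let $v^t_k=v_k$ if $w_k\ge tv_k$, and $v_k^t=0$ otherwise. Then $w=\int_0^1v^t\,dt$. Each $v^t$ is descending and satisfies $tv^t\le w$, so $\varphi(v^t)=\varphi_\pi(v^t)\le\varphi_\pi(w)/t$. Also, $\varphi(v^t)\le\varphi(v)$. By sublinearity,

$$\varphi(w)\le\varphi_\pi(w)\int_0^1\min\{\kappa,1/t\}\,dt=(1+\log\kappa)\,\varphi_\pi(w).\qquad∎$$

For part (b), we compare the channel with a scalar BC that has power gains $a_k$ and no eavesdropper. The optimal WSR of that BC is Tse's marginal utility integral [10],

$$\psi(w)=\int_0^1\max_k\frac{w_ka_k}{1+a_kz}\,dz.$$

**Lemma 3.** *If $a_{\pi_1}\le\dots\le a_{\pi_K}$, then $\psi(w)\le\varphi_\pi(w)\le\varphi(w)\le n_t\,\psi(w)$ for all $w\ge0$.*

*Proof.* See Appendix A. ∎

The last inequality extends the sum-rate bound of [8] to all weights and to secrecy.

*Proof of Theorem 1.* (a) Receivers with $C_k=0$ have zero rate throughout $\mathcal C$ and can be ignored. Let $u=\max_kw_kC_k$. Serving one receiver shows that $u\le\varphi_\pi(w)$. The vector $v_k=u/C_k$ is descending, dominates $w$, and satisfies $\varphi(v)\le Ku$. Apply Lemma 2 with $\kappa=K$.

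(b) Let $v_{\pi_j}=\max_{i\ge j}w_{\pi_i}$. This vector is descending and dominates $w$. Since $a/(1+az)$ increases with $a$, we have $\psi(v)=\psi(w)$. Lemma 3 gives $\varphi(v)\le n_t\psi(w)\le n_t\varphi_\pi(w)$. Apply Lemma 2 with $\kappa=n_t$. ∎

## V. A Matching Lower Bound

**Theorem 2.** *There are absolute constants $c$ and $N_0$ with the following property. If $N=\min\{K,n_t\}\ge N_0$, then for every $\mathbf G$ there are diagonal $n_t\times n_t$ matrices $\mathbf H_1,\dots,\mathbf H_K$ such that every order satisfies*

$$\ell(\pi)\ge\log N-c\sqrt{\log N}\,\log\log N.$$

In all our lower bounds, the matrices $\mathbf H_k$ depend on a gain $\rho\to\infty$, and the WSRs are of order $\log\rho$. The eavesdropper lowers each rate in (1) by at most $\log|\mathbf I+\mathbf G\mathbf G^\dagger|$. We may therefore assume $\mathbf G=\mathbf 0$ and use duality.

**Proposition 1** (BC-MAC duality [5]). *Let $\mathbf G=\mathbf 0$ and $\pi=[1,\dots,K]$. The tuples (1) are exactly the tuples*

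$$R_k=\log\frac{|\mathbf D_k|}{|\mathbf D_{k-1}|},\qquad \mathbf D_k=\mathbf I+\sum_{j\le k}\mathbf H_j^\dagger\mathbf\Sigma_j\mathbf H_j,$$

*with $\mathbf\Sigma_j\succeq\mathbf 0$ and $\sum_j\mathrm{tr}(\mathbf\Sigma_j)\le1$.*

The next lemma reduces the problem to a combinatorial one. Its second part covers all covariance matrices, including nondiagonal ones.

**Lemma 4.** *Let $\mathbf G=\mathbf 0$ and $\mathbf H_k=\mathrm{diag}(\rho^{\alpha_k(1)/2},\dots,\rho^{\alpha_k(n)/2})$, with fixed $\alpha_k(t)\ge0$. For fixed $w\ge0$ and $\rho\to\infty$,*

$$\frac{\varphi(w)}{\log\rho}\ge\sum_{t=1}^n\int_0^\infty\max\{w_k:\alpha_k(t)>x\}\,dx-o(1),\tag{4}$$

*where an empty maximum is zero. If $w$ is ascending along $\pi$, then*

$$\frac{\varphi_\pi(w)}{\log\rho}\le\sum_{t=1}^n\max_kw_k\alpha_k(t)+o(1).\tag{5}$$

*Proof.* Give each antenna power $1/n$, and use diagonal covariances and the descending order. By Corollary 1(c) and the scalar case of Lemma 3, antenna $t$ contributes $\psi(w)$ with $a_k=\rho^{\alpha_k(t)}/n$. The substitution $z=\rho^{-x}$ and Fatou's lemma give (4).

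For (5), switch off the receivers of weight zero and relabel the others as $1,\dots,K$ along $\pi$. In Proposition 1, write $\mathbf D_k=\mathbf I+\mathbf V_k\mathbf V_k^\dagger$, where

$$\mathbf V_k=[\mathbf H_1^\dagger\mathbf\Sigma_1^{1/2},\dots,\mathbf H_k^\dagger\mathbf\Sigma_k^{1/2}].$$

An entry in row $t$ of block $j$ has squared modulus at most $\rho^{\alpha_j(t)}$. By the Cauchy–Binet formula, $|\mathbf D_k|$ is the sum of the squared moduli of all square minors of $\mathbf V_k$, including the empty minor $1$.

Take a minor of $\mathbf V_K$ of largest modulus. Expand it along its last column, keep a term of largest modulus, and repeat with the cofactor. This pairs its columns with distinct rows. Let $\beta_j$ be the sum of $\alpha_j(t)$ over the rows $t$ paired with columns of block $j$. Each expansion loses a factor of at most $n$. Once the columns of blocks $k,\dots,K$ have been removed, a minor of $\mathbf V_{k-1}$ remains. Hence

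$$\sum_{j\ge k}R_j=\log\frac{|\mathbf D_K|}{|\mathbf D_{k-1}|}\le\sum_{j\ge k}\beta_j\log\rho+O(1),$$

uniformly in the covariances. Multiply by $w_k-w_{k-1}\ge0$, with $w_0=0$, and sum over $k$. Each row is used at most once, so $\sum_jw_j\beta_j\le\sum_t\max_kw_k\alpha_k(t)$. ∎

*Proof of Theorem 2.* We build a channel in which each receiver is strong on a few antennas and progressively weaker on larger sets of antennas. For any order, we then find weights under which the early receivers act as strong users and the late receivers as weak users.

*1) The channel.* Let $m$ be a large integer, and set

$$L=m^3,\qquad J=2L,\qquad s=m^6,\qquad q=4Js.$$

For each *level* $i=1,\dots,L$, put $\gamma_i=e^{i/m}$ and $b_i=\lceil m\gamma_i\rceil$. Also let $\gamma_0=1$. Divide the levels into $m$ *windows* of $m^2$ consecutive levels, with window $1$ holding the highest levels and window $m$ the lowest.

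Form a forest of depth $m$ with $4Jb_L$ roots. Each node at depth $d-1$ has $q$ children of each level in window $d$. The receivers are the leaves. Their number $n=4Jb_L(qm^2)^m$ satisfies

$$\log n=m^2+O(m\log m),\qquad n\ge m^{11m}\gamma_L.\tag{6}$$

We use $n$ antennas and assign to each non-root node $v$ a set $E_v$ of antennas such that, for every level $i$:

- (E1) each set of level $i$ has at most $2n/(s\gamma_i)$ elements;
- (E2) the sets of any $sb_i$ distinct nodes of level $i$ cover at least $(1-1/m)n$ antennas.

To obtain such sets, put each antenna in each set of level $i$ independently with probability $1/(s\gamma_i)$. By the Chernoff bound, (E1) fails with probability at most $2n\exp(-n/(3s\gamma_L))$. A family in (E2) misses a given antenna with probability at most $e^{-m}\le1/(2m)$. By Hoeffding's inequality [11], it violates (E2) with probability at most $\exp(-n/(2m^2))$. There are at most $Ln^{sb_L}=\exp(O(m^9\gamma_L))$ families. By (6), the total failure probability tends to zero as $m\to\infty$.

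For a leaf $k$, let $\alpha_k(t)$ be the largest $\gamma_i$ such that $t\in E_v$ for some node $v$ of level $i$ on the path to $k$, including $k$ itself. Put $\alpha_k(t)=0$ if there is no such node. Define $\mathbf H_k$ as in Lemma 4.

*2) Matching levels to parts of the order.* Fix any order $\pi$ and cut it into $J$ consecutive blocks of equal size. A block *reaches* a node if it contains a leaf of that node's subtree. Call level $i$ *rich* in a block if the block reaches at least a fraction $1/(2J)$ of the nodes of level $i$. Otherwise call it *poor*.

Fix a block, and let $f_d$ be the fraction of nodes at depth $d$ that it reaches. Then $1\ge f_0\ge\dots\ge f_m=1/J$. For each level in window $d$, the reached fraction is at most $f_{d-1}$, and these fractions average to $f_d$. For a poor level, the fraction is below $f_{d-1}/2$. Window $d$ therefore has at most

$$2m^2(1-f_d/f_{d-1})\le2m^2\log(f_{d-1}/f_d)$$

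poor levels. Summing over $d$, each block has at most $2m^2\log J$ poor levels.

For a shift $h\in\{0,\dots,L-1\}$, match level $i$ with block $h+L+1-i$. Each pair of a level and a block occurs for at most one shift. For some shift, all but $4m^2\log J$ levels are therefore rich in their matched blocks. Fix this shift, and call these levels *active*.

*3) The weights.* Consider an active level $i$ and its block. Among the parents of nodes of level $i$, at least a fraction $1/(4J)$ have $s$ or more reached children of that level. Otherwise, the reached fraction would be below $1/(4J)+s/q=1/(2J)$. There are thus at least $b_L\ge b_i$ such parents.

Select $b_i$ of these parents and $s$ reached children of level $i$ from each. From the subtree of each selected child, take one leaf in the block and give it weight $1/\gamma_i$. Do this for all active levels, and give the remaining leaves weight zero. Higher levels use earlier blocks, so $w$ is ascending along $\pi$.

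*4) The two WSRs.* By (E2), for each active level $i$, the integrand in (4) is at least $1/\gamma_i$ on $[\gamma_{i-1},\gamma_i)$ for at least $(1-1/m)n$ antennas. The sum in (4) is therefore at least

$$n(L-4m^2\log J)(1-1/m)(1-e^{-1/m})=n\big(m^2-O(m\log m)\big).$$

Now consider a leaf $k$ selected for level $i$. We have $w_k\alpha_k(t)\le1$ unless $t\in E_v$ for a proper ancestor $v$ of its selected node. The selected nodes of level $i$ have at most $mb_i\le2m^2\gamma_i$ non-root proper ancestors in total. By (E1), such an ancestor of level $j$ adds at most $(\gamma_j/\gamma_i)\cdot2n/(s\gamma_j)=2n/(s\gamma_i)$ to the sum in (5). That sum is therefore at most

$$n+4Lm^2n/s=n(1+4/m).$$

There are finitely many orders, so one sufficiently large $\rho$ gives $\ell(\pi)\ge m^2-O(m\log m)$ for all of them. Finally, choose the largest $m$ with $n\le N$, and pad the channel with zero receivers and unused antennas. By (6), $\log N=m^2+O(m\log m)$, which proves the theorem. ∎

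*Remark 1.* The order in Theorem 1 must depend on the channel. Given $\pi$, apply Lemma 4 with $n=1$, $\alpha_{\pi_j}=r^{-j}$, and $w_{\pi_j}=r^j$, where $r>1$. The ratio of (4) to (5) is at least $K(1-1/r)-o(1)$. A prescribed order can thus lose a factor arbitrarily close to $K$, even with one antenna.

## VI. Lists of Orders

We now let the transmitter choose a list of $M$ orders from the channel and share time among them.

**Theorem 3.** *Let $K\ge2$.*

*(a) Let $L\ge8$ be an integer with $4L^{9L}(1+\log M)\le K$. There is a channel with $K$ single-antenna receivers and $n_t\le K$ on which every list of $M$ orders has loss at least $(L-1)/6$.*

*(b) Let $\Lambda=\lceil\log2K\rceil$. Every channel has a list of at most $33K\Lambda$ orders with loss at most $32e\Lambda/\log\Lambda$.*

*(c) For $0<\epsilon<1$, every channel has a list of at most $(1+2/\epsilon)^K$ orders with loss at most $1/(1-\epsilon)$.*

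*Proof.* Parts (a) and (b) are proved in Appendices B and C. Part (c) is a standard net argument. After receivers with $C_k=0$ are removed, $\|w\|=\varphi(|w_1|,\dots,|w_K|)$ is a norm. A maximal $\epsilon$-separated subset of $\{w\ge0:\|w\|=1\}$ has at most $(1+2/\epsilon)^K$ points, by comparison of volumes. List one descending order for each point. Every $w\ge0$ of norm one is within $\epsilon$ of such a point $v$, and the order $\pi$ listed for $v$ satisfies $\varphi_\pi(w)\ge\varphi_\pi(v)-\|v-w\|\ge1-\epsilon$. ∎

**Corollary 2.** *Consider the worst case over all $K$-receiver channels, with any numbers of antennas, as $K\to\infty$. For fixed $0<\theta<1$ and $33K\Lambda\le M\le\exp(K^\theta)$, the loss of the best list of $M$ orders is $\Theta(\log K/\log\log K)$. For fixed $\ell>1$, the number of orders needed for loss at most $\ell$ is $2^{\Theta(K)}$.*

*Proof.* In the first case, (a) admits an $L$ of order $\log K/\log\log K$, and (b) matches it. In the second, fix $L>6\ell+1$. Then (a) forces $1+\log M>K/(4L^{9L})$, and (c) gives the upper bound. ∎

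## VII. Two-Receiver Case

With two receivers, encoding the one with the smaller secrecy capacity first retains $80\%$ of every achievable rate pair.

**Theorem 4.** *If $K=2$ and $C_1\le C_2$, then $\ell([1,2])\le5/4$. For every $\epsilon>0$, there is a channel with $n_t=2$ and single-antenna receivers on which both orders have loss above $5/4-\epsilon$.*

*Proof.* Let $\pi=[1,2]$. There is no loss if $C_1=0$, so assume $C_1>0$. If $w_1C_1\ge w_2C_2$, then $w$ is descending and Corollary 1(c) applies. Otherwise, scale $w$ to $(t/C_1,1/C_2)$ with $0\le t<1$.

Write $r_k=R_k/C_k\le1$. Let $1+z$ be the maximum of $r_1+r_2$ over $\mathcal C$, so that $0\le z\le1$. Since $tr_1+r_2=t(r_1+r_2)+(1-t)r_2$, we have $\varphi(w)\le1+tz$.

The weights $(1/C_1,1/C_2)$ are descending, so $\pi$ attains a pair with $r_1+r_2=1+z$. For this pair $r_2\ge z$, and hence $tr_1+r_2\ge t+z$. The order $\pi$ also attains $r=(0,1)$. As $t+z\le2$,

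$$\frac{\varphi(w)}{\varphi_\pi(w)}\le\frac{1+(t+z)^2/4}{\max\{1,t+z\}}\le\frac54.$$

For sharpness, let $\mathbf G=\mathbf 0$, $\mathbf H_1=[\rho,\ \sqrt\rho\,]$, $\mathbf H_2=[\rho,\ -\sqrt\rho\,]$, and $w=(1,2)$. With powers $p_1,p_2$ in the dual MAC, either order gives

$$e^{R_1+R_2}=1+(p_1+p_2)(\rho^2+\rho)+4p_1p_2\rho^3.$$

The order $[2,1]$ with equal powers gives $R_1+2R_2=5\log\rho+O(1)$. For the order $[1,2]$ and $\rho\ge1$, put $x=e^{R_1}=1+p_1(\rho^2+\rho)\in[1,3\rho^2]$. Then

$$e^{R_1+2R_2}\le(3\rho^2+4\rho x)^2/x=O(\rho^4).$$

Thus $\ell([1,2])\ge5/4-o(1)$, and the same holds for $[2,1]$ by symmetry. ∎

## VIII. Conclusions

The optimal encoding order depends on the weights, but one order computed from single-receiver quantities achieves the secrecy capacity region within a factor $1+\log\min\{K,n_t\}$. No choice of order improves the leading term in the worst case. With many transmit antennas, a bounded loss can require exponentially many orders. We have not determined whether Theorem 2 holds with single-antenna receivers. For lists with more than one order but fewer than $33K\Lambda$, our upper and lower bounds differ by a factor of order $\log\log K$.

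## Appendix A: Proof of Lemma 3

For $\mathbf 0\preceq\mathbf S\prec\mathbf I$, put $\mathbf X=\mathbf S(\mathbf I-\mathbf S)^{-1}$ and define $\mathbf T$ by

$$\mathbf T(\mathbf I-\mathbf T)^{-1}=\mathbf B^{1/2}\mathbf X\mathbf B^{1/2}.$$

The map $\mathbf S\mapsto\mathbf T$ is a bijection of $\{\mathbf 0\preceq\mathbf S\prec\mathbf I\}$ onto itself, and it preserves the semidefinite order in both directions. Identity (2) gives $g_k(\mathbf S)=\log|\mathbf I+\mathbf F_k\mathbf T|$. The matrix $\mathbf B^{1/2}\mathbf X\mathbf B^{1/2}$ has the same eigenvalues as $\mathbf X^{1/2}\mathbf B\mathbf X^{1/2}\succeq\mathbf X$. Hence $\mathrm{tr}(\mathbf S)\le\mathrm{tr}(\mathbf T)$.

For $\mathbf F\succ-\mathbf I$, the gradient of $\log|\mathbf I+\mathbf F\mathbf T|$ in $\mathbf T$ is the Hermitian matrix $\mathbf\Gamma(\mathbf F,\mathbf T)=(\mathbf I+\mathbf F\mathbf T)^{-1}\mathbf F$. Its differential is

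$$d\mathbf\Gamma=(\mathbf I+\mathbf F\mathbf T)^{-1}\,d\mathbf F\,(\mathbf I+\mathbf T\mathbf F)^{-1}-\mathbf\Gamma\,d\mathbf T\,\mathbf\Gamma.$$

Thus $\mathbf\Gamma$ increases with $\mathbf F$ and decreases with $\mathbf T$, even when $\mathbf F$ is indefinite.

*Upper bound.* Take any order and any feasible covariances. By continuity, assume $\mathrm{tr}(\mathbf S_1)<1$, and let $\mathbf T_j$ correspond to $\mathbf S_j$. For the receiver $k$ in position $j$, integrate the gradient from $\mathbf T_{j+1}$ to $\mathbf T_j$. Since $\mathbf F_k\preceq a_k\mathbf I$,

$$R_k\le\log\frac{|\mathbf I+a_k\mathbf T_j|}{|\mathbf I+a_k\mathbf T_{j+1}|}=\sum_{i=1}^{n_t}\int_{\lambda_i(\mathbf T_{j+1})}^{\lambda_i(\mathbf T_j)}\frac{a_k}{1+a_kz}\,dz,$$

where $\lambda_i$ is the $i$th largest eigenvalue. For each $i$, these intervals do not overlap as $j$ varies, and they lie in $[0,1]$. The weighted sum is therefore at most $n_t\psi(w)$.

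*Lower bound.* Assume $\psi(w)>0$. Take $1>t_1\ge\dots\ge t_{K+1}=0$, with $t_j=t_{j+1}$ whenever $a_{\pi_j}=0$. Let $\mathbf u_j$ be a unit eigenvector for the largest eigenvalue of $\mathbf F_{\pi_j}$, and set

$$\mathbf T_j=\sum_{i\ge j}(t_i-t_{i+1})\mathbf u_i\mathbf u_i^\dagger.$$

The corresponding $\mathbf S_j$ define feasible covariances. The point of trace $z$ on the segment from $\mathbf T_{j+1}$ to $\mathbf T_j$ is at most $z\mathbf I$. Hence

$$R_{\pi_j}\ge\int_{t_{j+1}}^{t_j}\mathbf u_j^\dagger\mathbf\Gamma(\mathbf F_{\pi_j},z\mathbf I)\mathbf u_j\,dz=\int_{t_{j+1}}^{t_j}\frac{a_{\pi_j}}{1+a_{\pi_j}z}\,dz.$$

If $a>a'>0$, the ratio of $a/(1+az)$ to $a'/(1+a'z)$ decreases with $z$. The maximizing index in $\psi(w)$ can therefore be chosen to move toward the front of $\pi$ as $z$ increases. Taking the $t_j$ at its breakpoints and letting the upper endpoint tend to $1$ gives $\varphi_\pi(w)\ge\psi(w)$. ∎

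## Appendix B: Proof of Theorem 3(a)

We work in the dual MAC with $\mathbf G=\mathbf 0$, $\mathbf H_k=\mathbf h_k^\dagger$, and powers $p_k\le1$. Constants in $O(\cdot)$ do not depend on $\rho$ or on the powers.

*1) One component.* Put $q=L^3$. Take $4q^{2L}$ complete $q$-ary trees, with leaves at level $1$ and roots at level $L+1$. The $K_0=4q^{3L}=4L^{9L}$ leaves are the receivers.

Let $W_1,\dots,W_L$ be orthogonal spaces with $\dim W_i=q^{i+1}$. Put $V_i=W_1\oplus\dots\oplus W_i$ and $V_0=\{0\}$, so that $\dim V_{i-1}\le2q^i$. Assign vectors $\mathbf x_v\in V_{i-1}$ and $\mathbf y_v\in W_i$ to each node $v$ of level $i\le L$ so that:

- (G1) any $q^{i+1}$ of the vectors $\mathbf y_v$ of level $i$ are linearly independent;
- (G2) among any $3q^i$ nodes of level $i$ with at most $q^i$ parents, the differences $\mathbf x_v-\mathbf x_{v'}$ between siblings span $V_{i-1}$.

Independent Gaussian vectors have both properties almost surely. For (G2), subtracting one representative per parent leaves at least $2q^i$ generic differences. If the path to leaf $k$ has node $v_i$ at level $i$, set

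$$\mathbf h_k=\sum_{i=1}^L\big(\rho^{i/2}\mathbf x_{v_i}+\rho^{1/2}\mathbf y_{v_i}\big).$$

For each $i\le L$, select $q^i$ parents at level $i+1$, with all selected parents in different trees. Take one leaf from the subtree of each of their children. These $q^{i+1}$ leaves form the group $U_i$ and receive weight $q^{-i-1}$. All other weights are zero. Call two members of $U_i$ *related* if they come from the same selected parent. For $k\in U_i$ with node $v$ at level $i$,

$$\mathbf h_k=\mathbf u_k+\rho^{i/2}\mathbf x_v+\rho^{1/2}\mathbf y_v+\mathbf z_k.\tag{7}$$

Here $\mathbf u_k$ is common to related members, $\|\mathbf u_k\|^2=O(\rho^L)$, $\mathbf z_k\in V_{i-1}$, and $\|\mathbf z_k\|^2=O(\rho^{i-1})$.

*2) The descending order.* Use equal powers. The differences $\mathbf h_k-\mathbf h_{k'}$ of related members project onto $W_i$ as $\rho^{1/2}(\mathbf y_v-\mathbf y_{v'})$. By (G1), the matrix of channels of $U_i$ has at least $q^{i+1}-q^i$ singular values of order $\rho^{1/2}$ or larger. The total rate of $U_1,\dots,U_i$ is thus at least $(q^{i+1}-q^i)\log\rho-O(1)$. Summation by parts gives

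$$\varphi(w)\ge L(1-1/q)^2\log\rho-O(1).\tag{8}$$

*3) An arbitrary order.* Switch off the receivers of weight zero and fix any powers. Call $k$ *loud* if $p_k\ge1/\rho$. Let $\tau_i$ be the position of the $(3q^i)$th loud member of $U_i$, or $\infty$ if there is none. Put $\sigma_i=\min_{j>i}\tau_j$, with $\sigma_L=\infty$. Let $N_i$ be the number of members of $U_i$ at positions greater than $\tau_i$ and less than $\sigma_i$.

We use three elementary facts. Removing interferers increases MAC rates. The function $\log|\mathbf I+\cdot|$ is subadditive on positive semidefinite matrices. Finally, $(\mathbf a+\mathbf b)(\mathbf a+\mathbf b)^\dagger\preceq2\mathbf a\mathbf a^\dagger+2\mathbf b\mathbf b^\dagger$.

First consider the members of $U_i$ before $\sigma_i$. Their vectors $\mathbf h_k-\rho^{1/2}\mathbf y_v$ span at most $3q^i$ dimensions and have squared norm $O(\rho^L)$. The terms $\rho^{1/2}\mathbf y_v$ contribute at most $\log\rho+O(1)$ for each loud member and $O(1)$ for each other member. At most $3q^i+N_i$ of these members are loud. Their total rate is therefore at most

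$$(3Lq^i+3q^i+N_i)\log\rho+O(1).$$

Next consider the members of $U_i$ after $\sigma_i$. Write $\sigma_i=\tau_j<\infty$ with $j>i$. Let $\mathbf D=\mathbf I+\sum p_k\mathbf h_k\mathbf h_k^\dagger$, where the sum runs over the positions up to $\tau_j$. Each loud receiver in this sum satisfies $\|\mathbf D^{-1/2}\mathbf h_k\|^2\le1/p_k\le\rho$. For two related loud members of $U_j$ in the sum, (7) and $\mathbf D\succeq\mathbf I$ give

$$\big\|\mathbf D^{-1/2}\big(\mathbf x_v-\mathbf x_{v'}+\rho^{-j/2}(\mathbf z_k-\mathbf z_{k'})\big)\big\|=O(\rho^{-(j-1)/2}).$$

The perturbations $\rho^{-j/2}(\mathbf z_k-\mathbf z_{k'})$ lie in $V_{j-1}$ and tend to zero. By (G2), the restriction of $\mathbf D^{-1/2}$ to $V_{j-1}$ therefore has norm $O(\rho^{-(j-1)/2})$.

For $k\in U_i$, the vector $\mathbf h_k-\mathbf u_k$ lies in $V_i\subseteq V_{j-1}$ and has norm $O(\rho^{i/2})$. Hence $\mathbf D^{-1/2}\mathbf h_k=\mathbf D^{-1/2}\mathbf u_k+O(1)$. There are at most $q^i$ distinct vectors $\mathbf u_k$, so these later members have total rate at most $Lq^i\log\rho+O(1)$.

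Adding the two bounds and using $L(4L+3)\le q$, we obtain

$$\sum_kw_kR_k\le\Big(1+\sum_{i=1}^L\frac{N_i}{q^{i+1}}\Big)\log\rho+O(1).\tag{9}$$

The coefficient in (9) is always at most $L+1$. Cut the order of the $K_0$ leaves into $L$ consecutive blocks of equal size. Call the selection *balanced* if each block contains at most a fraction $2/L$ of each group. The intervals $(\tau_i,\sigma_i)$ are disjoint, so there are at most $2L$ intersecting pairs of an interval and a block. For a balanced selection, the coefficient in (9) is therefore at most $5$, whatever the powers.

*4) Random weights.* Draw the parents uniformly and independently, and draw each leaf uniformly from its subtree. Then condition on the parents lying in different trees. There are at most $2q^L$ parents, so this event has probability at least $1/2$.

Before conditioning, the fraction of $U_i$ in a given block is an average of $q^i\ge L^3$ independent variables in $[0,1]$ with mean $1/L$. By Hoeffding's inequality and a union bound, the conditioned selection is unbalanced for a given order with probability at most $\eta=2L^2e^{-2L}$.

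Now take $g=\lfloor K/K_0\rfloor>\log M$ components on disjoint sets of antennas, and give any remaining receivers zero channels. This uses at most $2gq^{L+1}\le K$ antennas, and the dual MAC splits over the components. Select the weights independently in each component. For a given order, the Chernoff bound shows that at least $g/L$ components are unbalanced with probability at most

$$(e\eta L)^{g/L}\le e^{-g}<1/M,$$

because $2eL^3\le e^L$ for $L\ge8$. For every list of $M$ orders, some weight vector therefore has fewer than $g/L$ unbalanced components in each listed order. By (9), all these orders satisfy $\varphi_\pi(w)\le6g\log\rho+O(1)$. By (8), $\varphi(w)\ge gL(1-1/q)^2\log\rho-O(1)$, and $L(1-1/q)^2>L-1$. There are finitely many lists, so one sufficiently large $\rho$ proves the claim for all of them. ∎

## Appendix C: Proof of Theorem 3(b)

*1) Rounding the weights.* Ignore receivers with $C_k=0$, and put $y_k=\lceil\log C_k\rceil$. Scale a nonzero $w$ so that $\max_kw_kC_k=1$, which implies $\varphi(w)\ge1$. Setting to zero the weights with $w_kC_k<1/(2K)$ lowers $\varphi(w)$ by at most $1/2$. Round each remaining weight down to $e^{-x_k}$ with $x_k$ an integer. Then $y_k\le x_k\le y_k+\Lambda$.

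These steps only decrease the weights, and they lower $\varphi$ by a factor of at most $2e$. The resulting vectors belong to a set $\mathcal W$ of size at most $(\Lambda+2)^K$.

*2) A random order.* Run through integer rounds $s$ in increasing order. In round $s$, take the receivers with $y_k\le s$ in order of index, and toss for each an independent coin with success probability $p=1/(2\Lambda)$. Let $\pi$ list the receivers in the order of their first successes. This distribution does not depend on $w$. With $b=\lceil\log\Lambda\rceil$, we claim that

$$\mathbb E\,\varphi_\pi(w)\ge\frac{b}{8\Lambda}\,\varphi(w)\qquad\text{for all }w\in\mathcal W.\tag{10}$$

Fix $w\in\mathcal W$ and discard the receivers of weight zero. Start with an order and covariances that attain $\varphi(w)$ with rates $R_k\ge0$. Initially, all receivers are *waiting*. Process the coin tosses chronologically. If the first success of $k$ occurs in a round of $I_k=\{x_k,\dots,x_k+b-1\}$, *promote* $k$: use Lemma 1 repeatedly to move it ahead of all other waiting receivers, leaving it behind those already promoted. Let $Y_k$ be its rate after this move. Then switch off all waiting receivers with negative rates, keeping them in the order with zero covariance. This lowers no rate.

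Put $Y_k=0$ if $k$ is never promoted, and let $Z=\sum_kw_kY_k$. The promoted receivers appear in the order $\pi$ and never lose rate. By Corollary 1(a), $Z\le\varphi_\pi(w)$.

Let $r_k\ge0$ be the current rate of $k$ while it waits, and let $r_k=0$ after its promotion. During the promotion of $j$, each receiver that it passes loses at most what $j$ gains in that exchange. Including the reset of $r_j$, the decreases of all the $r_k$ thus add up to at most $Y_j$. Let $\delta_k(s)$ be the sum of the decreases of $r_k$ through round $s$. Then

$$\sum_k\delta_k(s)\le\sum_{j:\,x_j\le s}Y_j.$$

For $s\in I_k$, we have $w_k\le e^{b-1-s}\le\Lambda e^{-s}$. It follows that

$$\sum_k\sum_{s\in I_k}w_k\delta_k(s)\le\Lambda\sum_jY_j\sum_{s\ge x_j}e^{-s}\le2\Lambda Z.\tag{11}$$

With probability at least $1-\Lambda p=1/2$, receiver $k$ has no success before round $x_k$. On this event, $Y_k$ is at least the sum, over its successes in $I_k$, of the value of $r_k$ just before the toss. Only the first term of this sum can be nonzero. In round $s$, that value is at least $R_k-\delta_k(s)$. Each toss is independent of the past, so (11) gives

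$$\mathbb EZ\ge p\sum_k\sum_{s\in I_k}w_k\Big(\frac{R_k}2-\mathbb E\,\delta_k(s)\Big)\ge\frac{b}{4\Lambda}\,\varphi(w)-\mathbb EZ.$$

This proves (10).

*3) The list.* Put $\beta=b/(16\Lambda)$. Since $\varphi_\pi\le\varphi$, (10) implies that $\varphi_\pi(w)\ge\beta\varphi(w)$ with probability at least $\beta$. Draw $33K\Lambda$ independent orders. The probability that some $w\in\mathcal W$ fails this inequality for all of them is at most

$$(\Lambda+2)^Ke^{-33Kb/16}<1,$$

because $\Lambda+2\le\Lambda^2\le e^{2b}$. Some list therefore works for all of $\mathcal W$. By the rounding step, its loss is at most $2e/\beta\le32e\Lambda/\log\Lambda$. ∎
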